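# Exact Statistical Query Thresholds in Sparse Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single index models with a Gaussian covariate in $\mathbb R^d$ and an $s$-sparse index. Their statistical query barrier has been located up to logarithmic factors when $s\le d^{1/2-\delta}$. We determine it exactly. The number of queries needed is $(d/s)^{(1+o(1))\ell}$, where $\ell$ is the first integer at which an explicit signal strength exceeds an explicit constant. For all $s\le d$ and query budgets from cubic to exponential, we also find the critical oracle precision for testing and for estimation, up to constant factors. Above $s=\sqrt d$ this improves the known lower bounds by polynomial factors, and it settles a question of Damian, Pillaud-Vivien, Lee and Bruna on the gap between the two tasks.

## 1 Introduction

In a single index model (SIM), the response $Y$ depends on $X\sim N(0,I_d)$ only through a projection $X^\top\beta$. When $\beta$ is $s$-sparse, about $s\log d$ observations typically suffice to identify it. For links such as that of phase retrieval, however, the known efficient methods need about $s^2$.

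Wang, Yang and Wang [1] explain this gap in the statistical query (SQ) model. They mix a linear link, with weight $\alpha$, and a symmetric link. Their main theorem assumes $s=o(d^{1/2-\delta})$ and shows that polynomially many queries cannot detect a signal-to-noise ratio
$$\gamma=o\Big(\sqrt{s^2/n}\wedge \frac{s}{\alpha^2n}\Big).$$
Their tests match this rate up to logarithmic factors. So do later results for links of higher order [3].

These factors hide the actual cost of computation, since even a constant factor in the sample size can change the exponent of the number of queries. Two questions therefore remain. (i) Exactly how many queries does a given signal strength require? (ii) What happens above $s=\sqrt d$?

**Main Contribution.** There are three results.

1. For $s\le d^{1/2-\delta}$ we find the exact query exponent and the exact constant in the threshold (Theorems 3.1 and A.1). With the oracle of [1], this covers the hard instance of [1] and every fixed link of generative exponent one or two. With the more accurate variance oracle, it covers every exponent.
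2. For every sparsity we find the tradeoff between queries and precision for testing, up to constants (Theorems 3.2 and A.2).
3. We do the same for estimation (Theorem 3.3). For even generative exponents and $s\ge d^{1/2+\delta}$, it is polynomially harder than testing.

Noiseless links are allowed throughout.

**Related Work.** Damian et al. [2] introduce the generative exponent $k$ and prove an SQ lower bound $\widetilde\Omega(d^{k/2})$ for dense SIMs. They leave open whether SQ estimation is harder than testing. The closest work is that of Chen et al. [3], who prove $\widetilde\Omega(s^k)$ for $s=o(\sqrt d)$; see also [4]. Dudeja and Hsu [5] find a testing–estimation gap for dense tensor PCA, with the exponents that we obtain at $s=d$. For dense SIMs, the exponent $\lfloor k/2\rfloor+1$ arises in [6] as a lower bound on the number of queries divided by the squared tolerance. Such a bound does not constrain large polynomial budgets.

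Other evidence of hardness comes from reductions [7, 8] and low-degree polynomials [9]. Those results concern different classes of algorithms and are not comparable with ours.

Several of our tools are borrowed. Conditioning on the parameters that a query distinguishes comes from [10]. Hypercontractivity enters SQ bounds in [11, 5], and [5] also changes the reference distribution for estimation. Discrete product measures are encoded by Gaussians in [12]. We take the Hermite expansion and partial traces from [2], dyadic slicing of queries from [13], and the search over small supports from [14]. Sampling the survivors of each round of a knockout tournament is an idea of [15].

## 2 Background

### 2.1 Statistical Model

Let $Z\sim N(0,1)$. A *link* is a conditional law of a real response $Y$ given $Z$. For $\|\beta\|\le1$, let $(X,Z)$ be jointly Gaussian with $X\sim N(0,I_d)$ and $E[XZ]=\beta$, and draw $Y$ from the link. Write $P_\beta$ for the law of $(X,Y)$. A unit vector $\beta$ gives the SIM, while $X$ and $Y$ are independent under $P_0$. We test
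$$H_0:\beta=0\qquad\text{against}\qquad H_1:\|\beta\|=1,\ \|\beta\|_0\le s.$$

**Definition 2.1** (Associations [2]). Let $h_k=He_k/\sqrt{k!}$ be the orthonormal Hermite polynomials. For $k\ge1$, put $\zeta_k(Y)=E[h_k(Z)\mid Y]$ and $\lambda_k=\|\zeta_k\|_2\le1$. The *generative exponent* is the least $k$ with $\lambda_k>0$.

The link may vary with $d$, subject to the following standing assumption.

**Assumption 2.2.** There are a fixed even integer $K$ and a fixed $A$ such that $\lambda:=\max_{k\le K}\lambda_k>0$, $\lambda_k\le A\lambda$ for all $k$, and $\|\zeta_k\|_4\le A\lambda_k$ for $k\le K$.

Every fixed link of generative exponent $k$ satisfies this with $K=2\lceil k/2\rceil$. The hard instance of [1] is
$$Y=\sqrt\gamma\,UZ+Z',\qquad U\in\{\pm1\},\quad EU=\alpha,\quad Z'\sim N(0,1),\tag{2.1}$$
with $U,Z,Z'$ independent. Put $\theta=\gamma/(1+\gamma)$ and $W=Y/\sqrt{1+\gamma}$. Then $W$ is standard normal and independent of $U$, and $\zeta_k=E[U^k]\theta^{k/2}h_k(W)$. Hence $\lambda_1^2=\alpha^2\theta$ and $\lambda_2^2=\theta^2$. Assumption 2.2 holds with $K=A=2$ for all $\alpha$ and $\gamma$.

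The positive constants $c,C$ depend only on $K,A$ and, where these appear, on $\delta,\varepsilon$.

### 2.2 Oracle Computational Model

**Definition 2.3.** A *query* is a measurable function $q:\mathbb R^{d+1}\to[0,1]$. Under $P$, an answer is *valid at precision $N$* if it differs from $p=E_Pq$ by at most
$$\sqrt{v_P(q)/N}\ \vee\ \frac1{4N}.$$
The *standard oracle* has $v_P(q)=p(1-p)$. The *variance oracle* has $v_P(q)=\operatorname{Var}_P(q)$.

An algorithm knows the link, makes at most $T$ adaptive queries, and may be randomized. Only queries are counted. Valid answers may depend on the past, but not on future coin tosses. The *risk* of a test is the sum of its type-I and type-II errors, each maximized over parameters and valid answers. We assume $2\le N\le d^{\log d}$, solely to count the queries of our algorithms.

After rescaling the queries, the standard oracle has exactly the tolerance of [1, Definition 2.3], with
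$$N=\frac{n}{2(\log|\mathcal Q|+\log(1/\xi))}.\tag{2.2}$$
Here $\mathcal Q$ is the query space and $2\xi$ is the probability that the oracle of [1] fails. Such failures add at most $4\xi$ to the risk. Since $\operatorname{Var}_P(q)\le p(1-p)$, lower bounds for the variance oracle also hold for the standard oracle.

For a centered random variable $F\in L^2$, define
$$\|F\|_*=\sup\{E[Fq]/\sqrt{v(q)}:\ 0\le q\le1,\ v(q)>0\}.$$
This norm is at most $\|F\|_2$, with equality for the variance oracle. Replacing $q$ by a conditional expectation does not increase $v(q)$. Consequently, the norm depends only on the law of $F$, and conditional expectation is a contraction for it.

With $Y,G,G'$ independent and $G,G'\sim N(0,1)$, set
$$F(y,x)=\sum_{k\le K}r^{k/2}\zeta_k(y)h_k(x),\qquad \chi(r)=\sum_{k\le K}\lambda_k^2r^k,$$
$$\Delta(r)=\|F(Y,G)-F(Y,G')\|_*.$$
For the variance oracle, $\Delta^2=2\chi$. For either oracle,
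$$\|F(Y,G)\|_4\le C\sqrt\chi,\qquad c\chi\le\Delta^2\le2\chi.\tag{2.3}$$
The first bound follows from Assumption 2.2. For the lower bound on $\Delta$, apply $\|f\|_*\ge\|f\|_1\ge\|f\|_2^3/\|f\|_4^2$, whose first step takes $q=\mathbf 1\{f>0\}$.

## 3 Main Results

We work in two regimes.

- **Sparse regime.** The constants $\delta,\varepsilon\in(0,1)$ are fixed, $d\to\infty$, and $s\le d^{1/2-\delta}$. The integer $\ell\ge1$ satisfies $\ell=o(s)$, and $r=\ell/s$.
- **General regime.** Here $2\le s\le d$, $T\ge d^3$, and $r=\dfrac{\log T}{s\log(ed/s)}$ is at most a small constant. Put $\bar r=r\vee d^{-1/2}$ and

$$\Phi=\sum_{k\le K\text{ odd}}\lambda_k^2r\bar r^{k-1}+\sum_{k\le K\text{ even}}\lambda_k^2\bar r^k,\qquad
\Psi=\sum_{k\le K\text{ odd}}\lambda_k^2r\bar r^{k-1}+\sum_{k\le K\text{ even}}\lambda_k^2r^2\bar r^{k-2}.$$

The matching algorithms are in §A.

### 3.1 Lower Bounds

**Theorem 3.1.** In the sparse regime, consider either the variance oracle, or the standard oracle with $K=2$. If
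$$N\Delta(\ell/s)^2\le4-\varepsilon\qquad\text{and}\qquad T\le(d/s)^{(1-\varepsilon)(\ell+1)},$$
then every test has risk at least $1-o(1)$.

The proof is in §B.2. Conversely, when $N\Delta(\ell/s)^2\ge4+\varepsilon$ and $\ell\ge2$, Theorem A.1 succeeds with $(d/s)^{(1+o(1))\ell}$ queries. Thus the constant $4$, the base $d/s$ and the integer exponent are all exact.

**Theorem 3.2.** In the general regime, with either oracle, if $N\Phi\le c$, then every test has risk at least $1-4/T$.

The proof is in §B.3. Theorem A.2 succeeds when $N\Phi\ge C$.

### 3.2 Phase Transition

Combining these bounds with §A gives three descriptions of the transition.

1. **The query exponent is a staircase.** Fix a link of generative exponent $k$, with $k\le2$ if the oracle is the standard one. Put
$$\bar\lambda=\|\zeta_k(Y)(h_k(G)-h_k(G'))\|_*,\qquad x=s\Big(\frac4{N\bar\lambda^2}\Big)^{1/k}.$$
Suppose that $s\le d^{1/2-\delta}$, $N\to\infty$, and $x$ tends to infinity or to a non-integer greater than one. Since $\Delta(r)\sim\bar\lambda r^{k/2}$ as $r\to0$, the least budget achieving risk $1/2$ is
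$$T^*=(d/s)^{(1+o(1))\lceil x\rceil}.$$
For $Y=|Z|$ and the variance oracle, $x=s\sqrt{2/N}$.

2. **The boundary for model (2.1) is exact.** Let $s=d^{a}$ with $0<a<1/2$, and let $T=d^{b}$, where $b/(1-a)>2$ is not an integer. Put $\ell=\lfloor b/(1-a)\rfloor$. The risk drops from one to zero at $\theta=(1+o(1))sy/\ell$, where $y$ solves
$$N\big\|G\big(\alpha\sqrt y\,W+y\,h_2(W)G'\big)\big\|_*^2=2.$$
This uses (B.3) and the monotonicity noted after it. For the variance oracle, $y=\frac12(\sqrt{\alpha^4+8/N}-\alpha^2)$.

3. **The rate of [1] extends to all sparsities with no logarithmic gap.** In (2.2), take $\xi=1/d$, as the tests of [1] do, and polynomially bounded $T$ and $|\mathcal Q|$. Then $N\asymp n/\log d$. For $s\to\infty$ and $\gamma\le1$, the separation rate in model (2.1) is
$$\gamma\asymp\sqrt{\frac{(s^2\wedge d)\log d}{n}}\ \wedge\ \frac{s\log(ed/s)}{\alpha^2n}.$$

We do not determine the exact constant above $s=d^{1/2-\delta}$, or for the standard oracle with $K>2$.

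### 3.3 Implication for Parameter Estimation

**Theorem 3.3.** For every algorithm that outputs a unit vector $\widehat\beta$, the following hold for some $\beta$ in $H_1$ and some valid answers.

(i) Under the hypotheses of Theorem 3.1, $E\langle\widehat\beta,\beta\rangle^2=o(1)$.

(ii) In the general regime, with either oracle, if $N\Psi\le c$, then $E\langle\widehat\beta,\beta\rangle^2\le C/d$.

The two parts are proved in §B.2 and §B.3. For a fixed link of generative exponent $k$ and a polynomial budget, put $\bar s=s\log(ed/s)/\log d$. The critical precision has the following order.

| Task | $s\le\sqrt d$ | $s\ge\sqrt d$ | $s=d$ |
|---|---|---|---|
| Testing or estimation, $k$ odd | $s^k$ | $\bar s\,d^{(k-1)/2}$ | $d^{(k+1)/2}/\log d$ |
| Testing, $k$ even | $s^k$ | $d^{k/2}$ | $d^{k/2}$ |
| Estimation, $k$ even | $s^k$ | $\bar s^2d^{k/2-1}$ | $d^{k/2+1}/\log^2d$ |

The last column answers the question of [2]: the gap exists exactly when $k$ is even.

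The entries above $d^{k/2}$ are limits of the oracle model. For $k\ge2$, algorithms that see the samples succeed with $O(d^{k/2})$ of them [2]. Those entries are therefore not evidence of hardness for general algorithms.

## A Upper Bounds

Both theorems hold for either oracle and every $K$. Write $\operatorname{dist}(\widehat\beta,\beta)=\min_\pm\|\widehat\beta\pm\beta\|$.

**Theorem A.1.** In the sparse regime, suppose that $\ell\ge2$ and $N\Delta(\ell/s)^2\ge4+\varepsilon$. For large $d$, some test with $(d/s)^{(1+o(1))\ell}$ queries has risk at most $1/d$. If also $\lambda_1^2r\le(1-\varepsilon)\chi(r)$, then this many queries give $\operatorname{dist}(\widehat\beta,\beta)\le\varepsilon$ with probability at least $1-1/d$.

**Theorem A.2.** In the general regime, if $N\Phi\ge C$, some test with $T$ queries has risk zero. If $N\Psi\ge C$, some estimator with $T$ queries has $\operatorname{dist}(\widehat\beta,\beta)=O((N\Psi)^{-1/2})$. Both are deterministic, and their query spaces have size at most $T^2$.

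The proofs are in §B.4 and §B.5. They use the following notation and two lemmas.

For a tensor $B$ of order $k$, define $H_k[B]$ by symmetrizing $B$ and extending $u^{\otimes k}\mapsto h_k(u^\top X)$ linearly from unit vectors $u$. Then $\|H_k[B]\|_2\le\|B\|$, with equality for symmetric $B$, and different orders are orthogonal. Mehler's identity gives
$$E_\beta\big[H_k[B]\mid Y\big]=\langle B,\beta^{\otimes k}\rangle\zeta_k(Y).\tag{A.1}$$
We also use hypercontractivity [16, Chapters 9 and 11]. A polynomial $Q$ of degree at most $k$ in independent standard Gaussians, or in independent uniform signs, satisfies
$$\|Q\|_p\le(p-1)^{k/2}\|Q\|_2\qquad(p\ge2).\tag{A.2}$$

**Lemma A.3.** Let $k\le K$ with $\lambda_k>0$, and let $0\le i\le k$ with $k-i$ even. For unit vectors $u_1,\dots,u_i$, there are $O(\log N)$ nonadaptive queries that estimate $\|\beta\|^{k-i}\prod_j\langle u_j,\beta\rangle$ within
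$$\tau_{k,i}=\frac{Cd^{(k-i)/4}}{\lambda_k\sqrt N}.$$

**Lemma A.4.** For $1\le\ell\le s$, there is a set $\mathcal U_\ell$ of at most $s(10ed/s)^\ell$ unit vectors with two properties.

(i) Every $2s$-sparse $w$ satisfies $\max_{u\in\mathcal U_\ell}\langle u,w\rangle\ge\frac13\sqrt{\ell/s}\,\|w\|$.

(ii) Let $\beta$ be in $H_1$, and let $z\ne0$ be unknown. Estimates of $z\langle u,\beta\rangle$ within $\tau$, for all $u\in\mathcal U_\ell$, yield $\widehat\beta$ with $\operatorname{dist}(\widehat\beta,\beta)\le12\tau/(|z|\sqrt{\ell/s})$.

## B Proof of Main Results

All lemmas are proved in §C. In §B.1–§B.3, norms of functions of $(X,Y)$ are taken under $P_0$.

### B.1 Preliminaries for the Lower Bounds

Given an integer $m\le d/s$, split the first $sm$ coordinates into $s$ blocks of size $m$. Let $\omega$ have one nonzero entry in each block, placed uniformly and independently. This entry is $1$ under the *positive prior* and a uniform sign under the *signed prior*. Put
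$$b=\omega/\sqrt s,\qquad \varrho=s^{-(K+2)},\qquad \beta=\sqrt{1-\varrho^2}\,b+\varrho w,$$
where $w$ is a uniform unit vector supported on $\operatorname{supp}b$ and orthogonal to $b$. This small perturbation lets us treat noiseless links.

Let $\pi$ be the law of $(\omega,w)$. For $\Gamma>1$, let $\mathcal M$ be the set of probability measures $\mu\le\Gamma\pi$. Write $P_\mu=E_\mu P_\beta$ and $M_k(\mu)=E_\mu b^{\otimes k}$.

**Lemma B.1.** Let $\mu$ be any law of a vector $\beta$ in the unit ball. If $\sum_k\lambda_k^2\|E_\mu\beta^{\otimes k}\|^2<\infty$, then
$$L_\mu:=\frac{dP_\mu}{dP_0}=1+\sum_{k\ge1}\zeta_kH_k[E_\mu\beta^{\otimes k}].$$

**Lemma B.2.** Let $b,b'$ be independent under $\pi$. Suppose that $s\ge5$ and
$$\Gamma^2s^{3(K+2)}\Pr(|\langle b,b'\rangle|\ge1/3)\le1.\tag{B.1}$$
Then every $\mu\in\mathcal M$ satisfies
$$L_\mu=1+\sum_{k\le K+1}\zeta_kH_k[M_k(\mu)]+R_\mu,\qquad \|R_\mu\|_2^2\le C\lambda^2\big(\|M_{K+2}(\mu)\|^2+s^{-(K+2)}\big).$$

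A union bound over sets of blocks shows that the probability in (B.1) is at most $2^sm^{-s/3}$. For the signed prior, Hoeffding's inequality also bounds it by $2e^{-s/18}$.

We use two further observations.

**Conditioning.** Let $D(\beta)$ be bounded, and suppose that $E_\mu D$ lies in a closed interval for every $\mu\in\mathcal M$. Then $D$ lies in that interval outside a set of $\pi$-mass $2/\Gamma$. Otherwise, conditioning $\pi$ on one of the two tails would give a member of $\mathcal M$ whose mean is outside the interval.

**Default answers.** Suppose that each query has a default answer, independent of $\beta$, that is valid under $P_\beta$ outside a set of $\pi$-mass $4/\Gamma$. Let the oracle give the default when it is valid, and the exact mean otherwise.

Fix the algorithm's coins. On default answers it asks a fixed list of at most $T$ queries. With $\pi$-probability at least $1-4T/\Gamma$, the run under $P_\beta$ is this same run. Hence
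$$E\langle\widehat\beta,\beta\rangle^2\le\|E_\pi\beta\beta^\top\|_{\rm op}+4T/\Gamma.\tag{B.2}$$
If the defaults are always valid under $P_0$, then every test has risk at least $1-4T/\Gamma$.

### B.2 Proof of Theorem 3.1 and Theorem 3.3(i)

Use the positive prior with $m=\lfloor d/s\rfloor$ and $\Gamma=m^{(1-\varepsilon/2)(\ell+1)}$. Then $T/\Gamma\to0$. Condition (B.1) holds for large $d$, because $s\le m$ and $\ell=o(s)$.

For $I\subseteq[d]$, put $b_I=\mathbf 1_I/\sqrt s$. The next lemma says that conditioning the prior reveals, in effect, at most $\ell$ coordinates.

**Lemma B.3.** For each $\mu\in\mathcal M$ there is a random set $I$ with $|I|\le\ell$ such that $\|M_k(\mu)-Eb_I^{\otimes k}\|=o(r^{k/2})$ for every fixed $k$, uniformly in $\mu$.

Let $F_I=\sum_{k\le K}\zeta_kH_k[b_I^{\otimes k}]$. Since $\chi\ge\lambda^2r^K$ and $1/s\le r\to0$, Lemmas B.2 and B.3 give
$$\|L_\mu-1-E_IF_I\|_2=o(\sqrt\chi).$$
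Also $\|F_I\|_4\le C\sqrt\chi$ by Assumption 2.2.

**Step 1: $\|F_I-F_{I'}\|_*\le\Delta$ whenever $|I|,|I'|\le\ell$.** For the variance oracle, this follows from $\|F_I\|_2^2\le\chi$ and $\langle F_I,F_{I'}\rangle\ge0$.

Now consider the standard oracle with $K=2$. Enlarge both sets to size $\ell$ using coordinates outside $I\cup I'$. The original difference is a conditional expectation of the enlarged one, so it suffices to treat sets of size $\ell$. Put $t=|I\cap I'|/\ell$. The vectors $b_I-b_{I'}$ and $b_I+b_{I'}$ are orthogonal, so $F_I-F_{I'}$ has the law of
$$\sqrt{1-t}\cdot\sqrt{2r}\,\zeta_1G+\sqrt{1-t^2}\cdot\sqrt2\,r\,\zeta_2GG'.\tag{B.3}$$
The norm is convex in the two coefficients. Changing the signs of $G,G'$ shows that it is even in each. It is therefore nondecreasing in their absolute values. Its maximum occurs at $t=0$, where it equals $\Delta$.

**Step 2: the default answer.** Fix a query $q$. Put $\sigma^2=v_{P_0}(q)$ and $D(\beta)=E_\beta q-E_0q$. Let $\mathcal I$ be the smallest closed interval containing $0$ and all $E_\mu D$ with $\mu\in\mathcal M$.

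We have $E_\mu D=E_0[(L_\mu-1)(q-E_0q)]$, and the point $0$ corresponds to $I=\varnothing$. By Step 1, the length of $\mathcal I$ is at most $(\Delta+o(\sqrt\chi))\sigma$. By (2.3) and the hypothesis, its half-length is eventually at most
$$(1-\varepsilon/10)\,\sigma/\sqrt N.\tag{B.4}$$
Take the default answer to be $E_0q$ plus the midpoint of $\mathcal I$. It is valid under $P_0$. By conditioning, its error under $P_\beta$ is at most (B.4) outside mass $2/\Gamma$.

**Step 3: validity under $P_\beta$.** If $\sigma\le1/(4\sqrt N)$, then (B.4) is at most $1/(4N)$, as required. Otherwise $\sqrt\chi\le C\sigma$. In that case, any query $g$ with $E_0g\le2\sigma^2$ satisfies
$$|E_0[(L_\mu-1)g]|\le C\sqrt\chi\,\|g\|_{4/3}+o(\sqrt\chi)\|g\|_2\le C\sqrt\chi\,\sigma^{3/2}+o(\sqrt\chi)\sigma=o(\sigma^2),$$
where the last step uses $\chi\to0$. Thus $|E_\beta g-E_0g|=o(\sigma^2)$ outside mass $2/\Gamma$.

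For the standard oracle, take $g$ to be whichever of $q$ and $1-q$ has the smaller null mean. For the variance oracle, take $g=(q-E_0q)^2$, and note that $D^2\le C\chi\sigma^2$ when $D\in\mathcal I$. In both cases $v_{P_\beta}(q)\ge(1-o(1))\sigma^2$, uniformly in $q$. The default is therefore valid outside mass $4/\Gamma$, which proves Theorem 3.1.

Finally, $\|E_\pi\beta\beta^\top\|_{\rm op}^2\le E\langle\beta,\beta'\rangle^2\le1/m+o(1)$ for independent draws from $\pi$. Theorem 3.3(i) follows from (B.2). ∎

### B.3 Proof of Theorem 3.2 and Theorem 3.3(ii)

It suffices to treat the variance oracle. Use the signed prior with $\Gamma=T^2$. Take $m=\lfloor d/s\rfloor$ if this is at least a large constant $m_0(K)$, and $m=1$ otherwise. Then $sm\asymp d$ and $\log(2m)\asymp\log(ed/s)$.

Since $1/s\le r\le c$, the sparsity $s$ is large. The probability in (B.1) is at most $2(2m)^{-c's}$ for an absolute $c'>0$. Since $s\le T$, condition (B.1) holds once $r$ is small enough.

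**Lemma B.4.** For $\mu\in\mathcal M$ and $k\le K+2$,
$$\|M_k(\mu)-M_k(\pi)\|^2\le\begin{cases}Cr\bar r^{k-1},&k\text{ odd},\\ Cr^2\bar r^{k-2},&k\text{ even}.\end{cases}$$
Moreover, $M_k(\pi)=0$ for odd $k$, and $\|M_k(\pi)\|^2\le C\bar r^k$ for even $k$.

Because $\bar r^2\le r$, we have
$$\lambda^2\bar r^{K+2}\le\lambda^2r\bar r^K\le\lambda^2r^2\bar r^{K-2}\le\Psi\le\Phi.$$
Lemmas B.2 and B.4 therefore give
$$\|R_\mu\|_2^2\le C\Psi,\qquad\|L_\mu-L_\pi\|_2^2\le C\Psi,\qquad\|L_\mu-1\|_2^2\le C\Phi.$$

We next show that $L_\pi$ is rarely small. For even $k\le K$, we have $E|\zeta_k|^{K+2}\le\|\zeta_k\|_4^2\|h_k\|_{2K}^K\le C\lambda^2$. Independence and (A.2) give
$$E_0|\zeta_kH_k[M_k(\pi)]|^{K+2}\le C\lambda^2\bar r^{K+2}\le C\Psi.$$
Applying Markov's inequality to these terms and to $R_\pi$ yields $P_0(L_\pi<1/2)\le C\Psi$.

Let $(\bar L,t^2)$ be $(1,C\Phi)$ for testing and $(L_\pi,C\Psi)$ for estimation. Choose $C$ large enough that $\|L_\mu-\bar L\|_2\le t$ and $P_0(\bar L<1/2)\le t^2$.

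The default answer is $E_0[\bar Lq]$. Put $f=q-E_0[\bar Lq]$ and $\sigma=\|f\|_2$. Since $|f|\le1$, we have $E_0[\bar Lf^2]\ge(\sigma^2-t^2)/2$. Conditioning shows that, outside mass $4/\Gamma$,
$$|E_\beta f|\le t\sigma,\qquad E_\beta f^2\ge(\sigma^2-t^2)/2-t\sigma.$$
It follows that $\operatorname{Var}_\beta(q)\ge\sigma^2/4-5t^2/2$, and hence
$$|E_\beta f|\le2t\sqrt{\operatorname{Var}_\beta(q)}+4t^2.$$
The default is thus valid when $32Nt^2\le1$. In the testing case it is exact under $P_0$, which proves Theorem 3.2. By symmetry, $\|E_\pi\beta\beta^\top\|_{\rm op}=1/(sm)$, so (B.2) proves Theorem 3.3(ii). ∎

### B.4 Proof of Theorem A.1

At the exact threshold, comparing each candidate direction with the null is not accurate enough. We compare candidates with each other, collect several that carry some signal, and then test their joint support.

**Step 1: probes.** Choose $k\le K$ with $\lambda_k^2r^k\ge c\chi$. For estimation, the extra hypothesis lets us take $k\ge2$. Since $N\chi\ge2$, Lemma A.3 estimates $\langle u,\beta\rangle^k$ within $\tau\le C_1r^{k/2}$.

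Fix a constant $\Lambda\ge1\vee4C_1^2$. A unit vector $u$ *passes* if its estimate has absolute value at least $(\Lambda r)^{k/2}$. Passing implies $|\langle u,\beta\rangle|\ge\frac12\sqrt{\Lambda r}$, and passing is guaranteed when $\langle u,\beta\rangle^2\ge3\Lambda r$.

To *probe* a set $J$, try a $1/2$-net of the unit sphere of $\mathbb R^J$, of size at most $5^{|J|}$. Some vector passes if $\|\beta_J\|^2\ge4\Lambda r$. The test rejects exactly when some vector passes, so it never rejects under $H_0$.

First probe every singleton. From now on we may assume $H_1$ and $\max_j\beta_j^2<4\Lambda r$.

**Step 2: candidates.** Fix a small constant $\eta$, to be chosen in Step 3. Let $J$ satisfy $|J|=O(\ell)$ and $\|\beta_J\|^2<4\Lambda r$.

A *candidate* $(I,u)$ consists of a uniform $\ell$-subset $I$ of $[d]\setminus J$ and a uniform vector $u$ in the ball of radius $1-\eta$ in $\mathbb R^I$. It is *useful* if $\|\beta_I\|\ge\eta\sqrt r/2$. It is *good* if
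$$\|\beta_I\|^2\ge(1-\eta)r,\qquad\|u-u^\circ\|\le\eta/2,\qquad|\langle u-u^\circ,\beta\rangle|\le\eta\sqrt r,$$
where $u^\circ=(1-3\eta)\sqrt r\,\beta_I/\|\beta_I\|^2$. Every good candidate is useful.

To bound the probability of being good, fix an $s$-set $S\subseteq[d]\setminus J$ containing $\operatorname{supp}\beta\setminus J$.

- The event $I\subseteq S$ has probability at least $(s/2d)^\ell$.
- Given this event, $\|\beta_I\|^2$ has mean at least $(1-\eta/2)r$ and is at most $4\Lambda\ell r$. The first condition therefore has probability at least $\eta/(8\Lambda\ell)$.
- The first condition gives $\|u^\circ\|\le1-2\eta$, so the second then has probability at least $(\eta/2)^\ell$.
- Given the second, $u-u^\circ$ is uniform in a ball, whose projections are symmetric and unimodal. The third then has probability at least $(4\Lambda\ell)^{-1/2}$.

A candidate is thus good with probability at least $(C_2d/s)^{-\ell}$, where $C_2$ depends on $\eta$ and $\Lambda$.

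**Step 3: one query makes a good candidate beat any candidate that is not useful.** Choose a $[0,1]$-valued function $q^*(Y,G,G')$, and put
$$m_1=E[(1+F(Y,G))q^*],\qquad m_2=E[(1+F(Y,G'))q^*],\qquad v^*=v(q^*).$$
We can arrange that $m_1-m_2\ge(1-\eta)\Delta\sqrt{v^*}$, with $v^*$ bounded below by a constant depending on $\eta$. For the variance oracle, clip $F(Y,G)-F(Y,G')$ at a large multiple of $\sqrt\chi$ and rescale, using (2.3). For the standard oracle, any near-maximizer works, since Hölder's inequality gives $m_1-m_2\le C\sqrt\chi\,(v^*)^{3/4}$.

Given two candidates, let $\Sigma$ be the Gram matrix of their vectors $u,u'$. If $\Sigma\not\preceq I_2$, choose the winner arbitrarily. Otherwise ask
$$q(X,Y)=E_g\,q^*(Y,\ u^\top X+g_1,\ u'^\top X+g_2),\qquad g\sim N(0,I_2-\Sigma).$$
The first candidate wins if the answer exceeds $(m_1+m_2)/2$, and the second wins otherwise.

Suppose that the first is good and the second is not useful. Then $|\langle u^\circ,u'\rangle|\le\eta/2$, so $|\langle u,u'\rangle|\le\eta$ and $\Sigma\preceq I_2$. The last two arguments of $q^*$ form a standard Gaussian pair. Its covariance with $Z$ is $(\langle u,\beta\rangle,\langle u',\beta\rangle)$, which lies within $5\eta\sqrt r$ of $(\sqrt r,0)$.

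Apply Lemma B.1 in dimension two. The density of the three arguments differs from $1+F(Y,G)$ by at most $(C\eta+o(1))\sqrt\chi$ in $L^2$, with $C$ independent of $\eta$. Consequently,
$$|E_\beta q-m_1|\le(C\eta+o(1))\sqrt{\chi v^*},\qquad v_{P_\beta}(q)\le v^*+o(1).$$
For the variance oracle, the second bound also uses Jensen's inequality.

Since $N\to\infty$ and $N^{-1/2}\le\Delta/\sqrt{4+\varepsilon}$, every valid answer is within
$$\big((4+\varepsilon)^{-1/2}+C\eta+o(1)\big)\Delta\sqrt{v^*}$$
of $m_1$. For small $\eta$ this is less than $(m_1-m_2)/2$, so the first candidate wins. If the roles are exchanged, the same argument applies with $m_2$.

**Step 4: the tournament.** Let $2^R$ be the least power of two that is at least $(C_2d/s)^\ell$, and draw $2^R$ independent candidates. In each round, match the survivors uniformly at random and keep the winners. At the end, output a uniform survivor from a uniform stage $t\in\{0,\dots,R\}$.

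Let $p_t$ be the fraction of useful survivors at stage $t$. With probability at least $1/2$ there is a good candidate; mark one. While it survives, it can lose only to a useful opponent. Given the past, it meets one with probability at most $p_t$. If it never loses, then $p_R=1$. Hence $\sum_{t=0}^REp_t\ge1/2$, and the output is useful with probability at least $1/(2R+2)$.

**Step 5: accumulation.** Put $L=\lceil16\Lambda/\eta^2\rceil$. A *run* starts with $J=\varnothing$ and plays $L$ tournaments, adding each output set $I$ to $J$. It then probes $J$.

While $\|\beta_J\|^2<4\Lambda r$, Step 4 applies, and a useful output increases $\|\beta_J\|^2$ by at least $\eta^2r/4$. A run therefore finds a passing vector with probability at least $(2R+2)^{-L}$, whatever happened before it. After $\lceil(2R+2)^L\log d\rceil$ runs, the failure probability is at most $1/d$. The number of queries is
$$O(\log N)\cdot\Big(d+(2R+2)^L(\log d)(L2^R+5^{L\ell})\Big)\le(d/s)^{(1+o(1))\ell},$$
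because $L$ is constant, $R=O(\ell\log d)$ and $d\le(d/s)^2$.

**Step 6: estimation.** Let $u_0$ be a passing vector and put $z=\langle u_0,\beta\rangle^{k-1}$. Lemma A.3 estimates $z\langle u,\beta\rangle$ within $\tau$ for every $u\in\mathcal U_{\ell-1}$. This set has at most $(10ed/s)^\ell$ elements. Lemma A.4(ii) gives error at most $C\Lambda^{-(k-1)/2}$. Since $k\ge2$, this is at most $\varepsilon$ for large $\Lambda$. ∎

### B.5 Proof of Theorem A.2

Take $\ell=1\vee\lfloor rs/16\rfloor$. Then $\ell/s\asymp r$ and $|\mathcal U_\ell|\le28dT^{1/4}$.

The largest term of $\Phi$ has the form $\lambda_k^2r^id^{-(k-i)/2}$, with $0\le i\le k$ and $k-i$ even. For this pair, $\tau=\tau_{k,i}\le Cr^{i/2}/\sqrt{N\Phi}$. Apply Lemma A.3 with $u_1=\dots=u_i=u$ for every $u\in\mathcal U_\ell$. Under $H_0$, all the target values vanish. Under $H_1$, one of them is at least $cr^{i/2}>2\tau$, by Lemma A.4(i). Rejecting when some estimate exceeds $\tau$ therefore gives risk zero.

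For estimation, use the largest term of $\Psi$, which has $i\ge1$. Let $u_0$ have the largest estimate in absolute value. Then $|\langle u_0,\beta\rangle|^i\ge cr^{i/2}-2\tau\ge cr^{i/2}/2$. Apply Lemmas A.3 and A.4(ii) with $z=\langle u_0,\beta\rangle^{i-1}$. The resulting error is $O(\tau r^{-i/2})=O((N\Psi)^{-1/2})$.

The algorithms make $O(|\mathcal U_\ell|\log N)$ queries from a space of size $O(|\mathcal U_\ell|^2\log N)$. These numbers are at most $T$ and $T^2$, because $T\ge d^3$ and $d$ is large. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma A.3

First let $f\ge0$ satisfy $E_Pf^3\le1$. Query $q_0=f\mathbf 1\{f\le1\}$ and
$$q_j=2^{-j}f\,\mathbf 1\{2^{j-1}<f\le2^j\},\qquad1\le j\le\lceil\tfrac12\log_2N\rceil.$$
Since $Eq_j\le8\cdot2^{-3j}$, the sum of the answers with weights $2^j$ has error at most
$$\sum_j2^j\big(\sqrt{Eq_j/N}+1/N\big)\le C/\sqrt N.$$
The omitted part of $f$ has mean at most $1/N$. A signed $f$ is handled through its positive and negative parts.

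Now take $B=u_1\otimes\dots\otimes u_i\otimes I_d^{\otimes(k-i)/2}$ and $f=\zeta_kH_k[B]$. By (A.1), $E_\beta f$ is $\lambda_k^2$ times the target. Under every $P_\beta$, Hölder's inequality and (A.2) give
$$\|f\|_3\le\|\zeta_k\|_4\|H_k[B]\|_{12}\le C\lambda_kd^{(k-i)/4}.$$
Rescaling $f$ finishes the proof. ∎

### C.2 Proof of Lemma A.4

Partition $[d]$ into $\lceil s/\ell\rceil$ parts of size at most $2\ell d/s$. For each $\ell$-subset of a part, or the whole part if it is smaller, take a $1/2$-net of its unit sphere with at most $5^\ell$ points. The union has the stated size.

Suppose that $w$ has $s_a$ nonzero entries in part $a$. Let $e^*$ be the largest squared norm of $w$ on one of the chosen subsets. The squared norm of $w$ on part $a$ is at most $e^*(s_a+\ell)/\ell$. Summing gives $\|w\|^2\le4se^*/\ell$. Some net point has $\langle u,w\rangle\ge\frac78\sqrt{e^*}$, which proves (i).

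For (ii), choose an $s$-sparse $\widehat w$ whose inner products agree with all the estimates within $\tau$. The vector $z\beta$ shows that one exists. By (i), $\|\widehat w-z\beta\|\le6\tau/\sqrt{\ell/s}$. Normalizing $\widehat w$ multiplies this bound by at most $2/|z|$. If $\widehat w=0$, the claimed bound is at least $2$, and any unit vector will do. ∎

### C.3 Proof of Lemma B.1

The series converges in $L^2(P_0)$ by orthogonality. Let $u$ be a unit vector and $\varphi$ a bounded function. By (A.1), the function $h_k(u^\top X)\varphi(Y)$ has the same integral against $P_\mu$ and $L_\mu P_0$.

The Hermite series of $e^{itu^\top X}$ converges in $L^2$ under both $P_\mu$ and $P_0$, since $X$ is standard Gaussian under both. Hence $P_\mu$ and $L_\mu P_0$ have the same Fourier transform. ∎

### C.4 Proof of Lemma B.2

Let $\rho=\langle\beta,\beta'\rangle$ for independent draws. We have $\|\beta-b\|\le2\varrho$, so $|\rho-\langle b,b'\rangle|\le4\varrho$. We claim that, under $\pi\otimes\pi$,
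$$E[(1-|\rho|)^{-1}\mid b,b']\le2\varrho^{-2}.$$
If $b'\ne\pm b$, then $1-|\rho|\ge1/s-4\varrho\ge\varrho^2$. If $b'=\pm b$, then $1-|\rho|=\varrho^2(1\mp\langle w,w'\rangle)$. Here $w,w'$ are uniform on a sphere in dimension $s-1$, so $E(1\mp\langle w,w'\rangle)^{-1}=(s-3)/(s-4)\le2$. This proves the claim.

Split according to whether $|\rho|\le1/2$. The claim and (B.1) give
$$\sum_{k\ge K+2}\|E_\mu\beta^{\otimes k}\|^2\le E_{\mu\otimes\mu}\frac{\rho^{K+2}}{1-|\rho|}\le2\|E_\mu\beta^{\otimes(K+2)}\|^2+2s^{-(K+2)}.$$
Also $\|E_\mu\beta^{\otimes k}-M_k(\mu)\|\le2k\varrho$. Apply Lemma B.1 and $\lambda_k\le A\lambda$. ∎

### C.5 Proof of Lemma B.3

Let $S=\operatorname{supp}\omega$ and $p_j=\mu(j\in S)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Since $\sum_jp_j=s$, this gives
$$\sum_{j\le sm}\big(p_j\log(mp_j)-p_j+1/m\big)\le\log\Gamma\le(\ell+1)\log m.$$
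Each summand is nonnegative, and it is at least $p_j$ when $p_j\ge e^2/m$.

Let $H=\{j:p_j>\log^{-2}m\}$. It follows that $|H|\le(\ell+1)\log^3m$. For an independent copy $S'$ of $S$,
$$E|(S\cap S')\setminus H|=\sum_{j\notin H}p_j^2\le\frac{e^2s}{m}+\frac{\ell+1}{\log m}=o(\ell).$$
A union bound gives
$$\mu(|S\cap H|>\ell)\le\Gamma\binom{|H|}{\ell+1}m^{-(\ell+1)}\le\big(em^{-\varepsilon/2}\log^3m\big)^{\ell+1}=o(1).$$

Set $I=S\cap H$ if this set has at most $\ell$ elements, and $I=\varnothing$ otherwise. Define $I'$ from $S'$ in the same way. The last two displays show that $(|S\cap S'|-|I\cap I'|)/\ell\to0$ in probability.

For every integer $x\ge1$,
$$\Pr(|S\cap S'|\ge x)\le\Gamma(s/m)^x\le d^{2\ell-\delta x}.$$
Each moment of $|S\cap S'|/\ell$ is therefore bounded. Since $0\le E\mathbf 1_I^{\otimes k}\le E\mathbf 1_S^{\otimes k}$ entrywise, uniform integrability gives
$$\|E\mathbf 1_S^{\otimes k}-E\mathbf 1_I^{\otimes k}\|^2\le E|S\cap S'|^k-E|I\cap I'|^k=o(\ell^k).$$
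All these bounds are uniform in $\mu$. Divide by $s^k$. ∎

### C.6 Proof of Lemma B.4

Put $\phi_{j,i}(\omega)=\omega_j^i-E_\pi\omega_j^i$ and $a(t)=1+(\cosh t-1)/m$. Each block $B$ contains exactly one nonzero entry, so
$$\exp\Big(t\sum_{j\in B}\omega_j\omega_j'\Big)=a(t)+\sum_{i\ge1}\frac{t^i}{i!}\sum_{j\in B}\phi_{j,i}(\omega)\phi_{j,i}(\omega').$$
Let $\nu$ range over multi-indices with at most one nonzero entry per block, and put $\phi_\nu=\prod_{j:\nu_j>0}\phi_{j,\nu_j}$. Multiplying over the blocks gives
$$E_{\mu\otimes\mu}e^{t\langle\omega,\omega'\rangle}=\sum_\nu a(t)^{s-\|\nu\|_0}\frac{t^{|\nu|}}{\nu!}(E_\mu\phi_\nu)^2.\tag{C.1}$$
We claim that
$$w_i:=\sum_{|\nu|=i}\frac{(E_\mu\phi_\nu)^2}{\nu!}\le C(sr)^i\qquad(1\le i\le K+2).\tag{C.2}$$

Let $f(\omega)\le\Gamma$ be the density of $\omega$ under $\mu$ relative to $\pi$. For any polynomial $Q$ of degree at most $i$ as in (A.2), Hölder's inequality with $p=\log\Gamma$ gives
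$$E[fQ]\le\Gamma^{1/p}\|Q\|_p\le e(\log\Gamma)^{i/2}\|Q\|_2.\tag{C.3}$$

If $m=1$, each $\phi_\nu$ with $|\nu|=i$ is either zero or a product of at most $i$ independent signs. Each such product occurs at most $2^i$ times. Thus (C.3) gives $w_i\le C(\log\Gamma)^i$, which is (C.2).

If $m\ge m_0$, generate $\omega$ from $g\sim N(0,I_{sm})$ by recording, in each block, the position and sign of the entry of largest absolute value. Let $g^*$ denote this absolute value in one block. Symmetry and $EHe_i(g_j)=0$ give
$$E[He_i(g_j)\mid\omega]=\kappa_i\phi_{j,i}(\omega),\qquad\kappa_i=\begin{cases}EHe_i(g^*),&i\text{ odd},\\ \frac m{m-1}EHe_i(g^*),&i\text{ even}.\end{cases}$$
As $m\to\infty$, $g^*/\sqrt{2\log m}\to1$ in every $L^p$ with $p<\infty$. We can therefore choose $m_0$ so that $\kappa_i\ge(\log m)^{i/2}$ for $i\le K+2$. The blocks are independent, and the polynomials $He_\nu/\sqrt{\nu!}$ are orthonormal. By (C.3),
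$$w_i\le(\log m)^{-i}\sum_{|\nu|=i}\frac{(E[fHe_\nu(g)])^2}{\nu!}\le e^2\Big(\frac{\log\Gamma}{\log m}\Big)^i.$$
This proves (C.2).

The coefficient $[t^j]a(t)^s$ vanishes for odd $j$. For even $j\le K+2$, comparison with $\exp((s/m)(\cosh t-1))$ bounds it by $C(1\vee s/m)^{j/2}\le C(s\bar r)^j$. Since $a(t)^s=E_{\pi\otimes\pi}e^{t\langle\omega,\omega'\rangle}$, the claims about $M_k(\pi)$ follow.

The same expectation under $\mu\otimes\pi$ also equals $a(t)^s$, so $\langle M_k(\mu),M_k(\pi)\rangle=\|M_k(\pi)\|^2$. Subtract the term $\nu=0$ from (C.1) and compare coefficients, all of which are nonnegative. This gives
$$\|M_k(\mu)-M_k(\pi)\|^2\le\frac{k!}{s^k}\sum_{i=1}^kw_i\,[t^{k-i}]a(t)^s\le C\sum_{\substack{1\le i\le k\\k-i\text{ even}}}r^i\bar r^{k-i}.$$
Since $r\le\bar r$, the smallest admissible $i$ gives the largest term. It is $i=1$ for odd $k$ and $i=2$ for even $k$. ∎
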